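\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neural collapse from locally minimizing\\ the probability of error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability of misclassification in the unconstrained features model when the features are bounded and subject to isotropic log-concave noise.
At every noise level, we prove that each stationary point with a full-rank classifier exhibits neural collapse.
As a function of the class means, the error has no spurious local minima, and its gradient flow approaches a regular simplex from every linearly independent initialization.
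This strengthens the recently proved weak simplex conjecture: the regular simplex is the only code that is even locally optimal.
\end{abstract}

\section{Introduction}

Suppose we are given $N$ training examples from each of $C$ classes.
A neural network sends the $n$th example of class $c$ to a feature vector $h_{cn}\in\R^p$, and it labels a feature vector $y$ by $\arg\max(Wy+b)$, where $W\in\R^{C\times p}$ and $b\in\R^C$.
Papyan, Han and Donoho~\cite{PHD} found that prolonged training drives these quantities to a rigid arrangement, which they named \textbf{neural collapse}:

\medskip
\noindent
\textbf{(NC1)} All features of class $c$ coincide with a single vector $\mu_c$.

\medskip
\noindent
\textbf{(NC2)} The vectors $\mu_1,\ldots,\mu_C$ are the vertices of a regular simplex.

\medskip
\noindent
\textbf{(NC3)} After centering, the rows of $W$ are a common positive multiple of the $\mu_c$.

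\medskip
\noindent
\textbf{(NC4)} The classifier returns the label of the nearest $\mu_c$.

\medskip

Two questions arise: why does local optimization find this arrangement, and why is it a good one?
To address the first, Mixon, Parshall and Pi~\cite{MPP} treated the features as free variables.
For the square loss, they showed that gradient flow on a certain invariant subspace reaches neural collapse from every initialization of full rank.
Their \textit{unconstrained features model} is now well understood for the standard training losses.
The global minimizers are known~\cite{Fang,LS}, the remaining critical points are strict saddles under suitable hypotheses~\cite{Yaras,Zhou,Zhu}, and there are further results on the dynamics~\cite{GKT,HPD}.
These works concern a surrogate for the classification error, evaluated at noiseless features.

The second question concerns the error itself.
As suggested in~\cite{MPP,PHD}, the feature of a test example can be modeled as a random perturbation of a training feature, and neural collapse should make a wrong label least likely.
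For Gaussian perturbations, Papyan, Han and Donoho verified this for the error exponent in the limit of vanishing noise.
At a fixed noise level, the assertion amounts to the \textit{weak simplex conjecture} of communication theory, which goes back to Shannon; see~\cite{BKT,Mul1} for its history.
Balakrishnan~\cite{Bal} showed in 1961 that the regular simplex is locally optimal.
Global optimality was proved in 2026 by Mulgund~\cite{Mul1}, with the equality case in~\cite{Mul1,Su}.
Stronger comparisons followed, for the distribution of Gaussian maxima~\cite{Mul2} and for unions of spherical caps~\cite{Caps}, and the latter also applies to non-Gaussian noise.
These theorems compare an arbitrary configuration with the regular simplex.
They do not exclude other local minima, and so they do not say whether local optimization finds the simplex.

In this paper, we answer the first question for the objective of the second.
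We allow any number of classes, any feature dimension that accommodates the simplex, and any smooth, strictly log-concave, rotation-invariant noise (in the sense of Section~2).
We prove the following:
\begin{itemize}
\item
Every first-order stationary point of the probability of error at which the classifier has full rank satisfies (NC1)--(NC4); see Theorem~\ref{thm.landscape}(a).
\item
As a function of the class means, the error of the nearest-mean classifier has no local minimum besides the regular simplex, and every other critical configuration is a strict saddle; see Theorem~\ref{thm.landscape}(b,c).
\item
The gradient flow of this function approaches the regular simplex from \textit{every} linearly independent initialization; see Theorem~\ref{thm.flow}.
\end{itemize}
To our knowledge, all three statements are new even for Gaussian noise.
The proofs do not use the weak simplex conjecture, which they recover as a special case.
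Their main ingredient is a spectral inequality for Voronoi diagrams (Theorem~\ref{thm.trace}), which comes from interpolating between one Voronoi cell and the mirror image of another.

Section~2 sets up the model and computes its first variations.
Section~3 proves the spectral inequality and applies it to the landscape and to the dynamics.
Section~4 records what remains open.

\section{Noisy features and strong neural collapse}

Fix $C\geq2$, $N\geq1$ and $p\geq\max\{C-1,2\}$, and write $[C]:=\{1,\ldots,C\}$.
Let $\xi$ be a random vector in $\R^p$ with density $\varphi=e^{-U}$.
We assume throughout that
\[
\begin{array}{c}
U\text{ is rotation invariant and twice continuously differentiable, and}\\
\nabla^2U\text{ is positive definite everywhere and grows at most polynomially.}
\end{array}
\]
The main example is Gaussian noise of any variance; a heavier-tailed one is $\varphi(x)\propto\exp(-\sqrt{1+\|x\|^2})$.
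The assumption implies that $\varphi(x)$ is strictly decreasing in $\|x\|$, and that $\varphi$ and its first two derivatives decay exponentially.

Let $B$ denote the closed unit ball of $\R^p$.
The features $h_{cn}\in B$ are free variables, and they form the columns of $H\in\R^{p\times CN}$.
Writing $w_c^\top$ for the $c$th row of $W$, the classifier $(W,b)$ has decision regions
\[
D_c:=\{y:\ip{w_c-w_k}{y}+b_c-b_k>0\text{ for all }k\neq c\}.
\]
Our objective is the expected number of mistakes on perturbed features:
\[
R(H,W,b):=\sum_{c=1}^C\sum_{n=1}^N\mathbb{P}\{h_{cn}+\xi\notin D_c\}.
\]
For $N=1$ and Gaussian noise, this is the model in which~\cite{PHD} studies the error exponent.
It matters that each feature is bounded individually, since under a bound on $\|H\|_F$ the regular simplex need not be optimal~\cite{Steiner}.

We call $M\in\R^{p\times C}$ a \textit{simplex ETF} (equiangular tight frame) if its columns are the vertices of an origin-centered regular simplex inscribed in $B$.
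Adapting the terminology of~\cite{MPP}, we say $(H,W,b)$ exhibits \textbf{strong neural collapse} if there exist $M\in\R^{p\times C}$, $a>0$ and $w\in\R^p$ such that
\begin{align}
\tag{SNC1} M^\top M&=\tfrac{C}{C-1}(I_C-\tfrac1C1_C1_C^\top),\\
\tag{SNC2} H&=M\otimes1_N^\top,\\
\tag{SNC3} W&=aM^\top+1_Cw^\top,\qquad b\in\operatorname{span}\{1_C\}.
\end{align}
Here (SNC1) says that $M$ is a simplex ETF, and the vector $w$ has no effect on the decision regions.
Properties (NC1)--(NC4) follow at once.

We use two standard tools.
The first is Pr\'ekopa's theorem~\cite{Prekopa}: if $f(x,\theta)$ is jointly log-concave, then $\theta\mapsto\int f(x,\theta)\,dx$ is log-concave.
The second is the rule for differentiating an integral over a moving polyhedron.
Let $\ell_1,\ldots,\ell_m$ be nonconstant affine functions on $\R^p$ with distinct zero sets, and put $Q:=\{\ell_k>0\text{ for all }k\}$ and $Q_k:=\{\ell_k=0,\ \ell_l>0\text{ for all }l\neq k\}$.
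Suppose the $\ell_k$ and a continuous function $f$ depend in a $C^1$ way on parameters, with $f$ and its parameter derivatives decaying exponentially, locally uniformly in the parameters.
Then $\int_Qf$ is $C^1$ in the parameters, and along any path,
\begin{equation}
\label{eq.move}
\frac{d}{dt}\int_Qf=\int_Q\dot f+\sum_{k=1}^m\frac{1}{\|\nabla\ell_k\|}\int_{Q_k}f\,\dot\ell_k .
\end{equation}
(Vary one $\ell_k$ at a time and integrate first along its normal.
The resulting partial derivatives are continuous because the other zero sets meet $\{\ell_k=0\}$ in a null subset.)

We call $(W,b)$ \textit{nondegenerate} if $w_1,\ldots,w_C$ are affinely independent, that is, if $W$ has rank $C-1$ after its rows are centered.
In this case $y\mapsto Wy+b$ maps onto $\R^C/\operatorname{span}\{1_C\}$.
Hence every $D_c$ is nonempty, and so is every \textit{wall} $D_{ck}$, the set on which the scores of $c$ and $k$ tie and exceed all others.
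By \eqref{eq.move}, $R$ is $C^1$ near such a classifier.
A point is \textit{stationary} if the derivative of $R$ is nonnegative in every feasible direction.
Our first lemma describes what happens when the features and the classifier are optimized separately.

\begin{lemma}
\label{lem.separate}
Let $(W,b)$ be nondegenerate, and put $\pi_c(h):=\mathbb{P}\{h+\xi\in D_c\}$.
\begin{itemize}
\item[(a)]
The function $\pi_c$ is log-concave and has a unique maximizer $\mu_c$ in $B$.
Moreover, $\|\mu_c\|=1$, the gradient $\nabla\pi_c(\mu_c)$ is a positive multiple of $\mu_c$, and
\begin{equation}
\label{eq.best}
\mu_c=\sum_{k\neq c}\gamma_{ck}(w_c-w_k)\qquad\text{for some }\gamma_{ck}>0.
\end{equation}
\item[(b)]
For any $M$ with unit columns $\mu_1,\ldots,\mu_C$, it holds that
\[
\frac{d}{ds}R(M\otimes1_N^\top,W+sM^\top,b)\Big|_{s=0}\leq0.
\]
If equality holds, then there is $\theta\in\R$ such that $\mu_c-\mu_k=\theta(w_c-w_k)$ and $\theta(b_c-b_k)=0$ for all $c,k$.
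\end{itemize}
\end{lemma}

\begin{proof}
For (a), the function $\pi_c(h)=\int_{D_c}\varphi(y-h)\,dy$ is positive, and it is log-concave by Pr\'ekopa's theorem.
The divergence theorem gives
\[
\nabla\pi_c(h)=\sum_{k\neq c}\frac{w_c-w_k}{\|w_c-w_k\|}\int_{D_{ck}}\varphi(y-h)\,dy.
\]
This is a positive combination of linearly independent vectors, so it never vanishes.
The maximizers in $B$ therefore form a convex subset of the unit sphere, which must be a single point $\mu_c$.
The gradient there is a positive multiple of the outward normal $\mu_c$, and \eqref{eq.best} follows.

For (b), formula \eqref{eq.move} shows that the derivative equals
\[
-N\sum_{c<k}\frac{1}{\|w_c-w_k\|}\int_{D_{ck}}\big(\varphi(y-\mu_c)-\varphi(y-\mu_k)\big)\ip{\mu_c-\mu_k}{y}\,dy.
\]
Since $\|y-\mu_k\|^2-\|y-\mu_c\|^2=2\ip{\mu_c-\mu_k}{y}$, the integrand is positive unless $\ip{\mu_c-\mu_k}{y}=0$.
In the case of equality, this linear function vanishes on the hyperplane containing $D_{ck}$, and so $(\mu_c-\mu_k,0)=\theta_{ck}(w_c-w_k,b_c-b_k)$ for some $\theta_{ck}=\theta_{kc}$.
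Summing around a triangle of indices and using affine independence gives $\theta_{ck}=\theta_{kl}=\theta_{lc}$.
Hence all of these scalars agree.
\end{proof}

Lemma~\ref{lem.separate} directs our attention to collapsed features and the nearest-mean classifier.
For $M=[\mu_1\cdots\mu_C]$, put
\[
r(M):=C-\int_{\R^p}\max_c\varphi(y-\mu_c)\,dy.
\]
This is a continuous function of $M$.
Since decision regions are disjoint, we always have
\begin{equation}
\label{eq.bayes}
R(H,W,b)\geq\sum_{n=1}^Nr([h_{1n}\cdots h_{Cn}]).
\end{equation}
Now suppose the $\mu_c$ are distinct.
Let $V_c$ be the open Voronoi cell of $\mu_c$, and let the wall $V_{ck}$ be the set of points whose nearest means are exactly $\mu_c$ and $\mu_k$.
Define
\[
P_c:=\int_{V_c}\varphi(y-\mu_c)\,dy,
\qquad
q_{ck}:=\frac{1}{\|\mu_c-\mu_k\|}\int_{V_{ck}}\varphi(y-\mu_c)\,dy\quad(c\neq k).
\]
Then $P_c>0$ and $r(M)=\sum_c(1-P_c)$.
The weights $q_{ck}=q_{kc}$ are continuous in $M$, and $q_{ck}>0$ exactly when $V_{ck}$ is nonempty.
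The pairs with $q_{ck}>0$ form a connected graph on $[C]$, since a generic segment passes from cell to cell through walls.

Let $\mathcal{M}$ denote the manifold of $p\times C$ matrices with distinct unit columns.
For $M\in\mathcal{M}$, we have $R(M\otimes1_N^\top,M^\top,0)=Nr(M)$, and we define the symmetric \textit{stress matrix} $S=S(M)$ by
\[
S_{ck}:=q_{ck}\quad(c\neq k),
\qquad
S_{cc}:=-\sum_{k\neq c}q_{ck}\ip{\mu_c}{\mu_k}.
\]
Mulgund~\cite{Mul2} uses a matrix of the same form to study a single threshold of a Gaussian maximum.
Part (a) below is a weighted version of Csik\'os's formula for the volume of a union of balls~\cite{Csikos}.

\begin{lemma}
\label{lem.gradient}
The function $r$ is $C^2$ on the set of matrices with distinct columns.
\begin{itemize}
\item[(a)]
We have $-\nabla_{\mu_c}r=-\int_{V_c}\nabla\varphi(y-\mu_c)\,dy=\sum_{k\neq c}q_{ck}(\mu_c-\mu_k)$.
Thus, along any path,
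\begin{equation}
\label{eq.distance}
\frac{d}{dt}r(M)=-\frac12\sum_{c<k}q_{ck}\frac{d}{dt}\|\mu_c-\mu_k\|^2.
\end{equation}
\item[(b)]
The Riemannian gradient of $r$ on $\mathcal{M}$ is $MS(M)$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $c$, the bisectors between $\mu_c$ and the other means are distinct, so \eqref{eq.move} applies to $P_c$.
In the sum over $c$, the wall terms cancel in pairs because $\varphi(y-\mu_c)=\varphi(y-\mu_k)$ on $V_{ck}$.
This gives the first expression in (a), which is $C^1$ by \eqref{eq.move} again.
The divergence theorem gives the second.
For (b), the component of $\sum_{k\neq c}q_{ck}(\mu_k-\mu_c)$ orthogonal to $\mu_c$ is $\sum_{k\neq c}q_{ck}\mu_k+S_{cc}\mu_c$.
\end{proof}

We call $M\in\mathcal{M}$ \textit{critical} if $MS(M)=0$.
Simplex ETFs are not the only examples: by symmetry, every regular $C$-gon on a great circle is critical.

\section{The effect of minimizing the probability of error}

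Everything in this section rests on the following inequality.
To prove it, we realize each $2\times2$ principal submatrix of $S$, up to scale, as the Hessian of a log-concave function.
Log-concavity in the offsets of a polyhedron also appears in~\cite{Mul2}, where it is applied to one facet at a time within an induction on $C$.
Here we apply it to a pair of cells, after reflecting one onto the other.

\begin{theorem}
\label{thm.trace}
Suppose $M\in\mathcal{M}$ is critical and is not a simplex ETF.
Then
\[
\tr S<\lambda_{\max}(S).
\]
Furthermore, $S$ has both a positive and a negative eigenvalue, and $\rank M\leq C-2$.
\end{theorem}

\begin{proof}
Fix $i\neq j$.
Put $\delta:=\frac12\|\mu_i-\mu_j\|$ and $e:=(\mu_i-\mu_j)/(2\delta)$.
Let $\rho$ be the reflection in $e^\perp$, which exchanges $\mu_i$ and $\mu_j$.
We claim that
\begin{equation}
\label{eq.pair}
P_j^2S_{ii}-2P_iP_jS_{ij}+P_i^2S_{jj}\leq0,
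\qquad\text{with equality only if }V_i=\rho V_j.
\end{equation}

We start by interpolating between $V_i$ and $\rho V_j$.
Write $\mu_k=u_k+a_ke$ with $u_k\perp e$, so that $a_i=\delta$ and $a_j=-\delta$.
For $y\in\R^p$, abbreviate $s:=\ip{y}{e}$, and put $\ell_k(y):=\ip{y}{\mu_i-u_k}$ for $k\in J:=[C]\setminus\{i,j\}$.
Then
\[
V_i=\{y:s>0,\ \ell_k(y)>a_ks\ \ \forall k\in J\},
\qquad
\rho V_j=\{y:s>0,\ \ell_k(y)>-a_ks\ \ \forall k\in J\}.
\]
These sets correspond to the faces $z=s$ and $z=-s$ of the polyhedron $Q(0,0)$, where
\[
Q(\alpha,\beta):=\{(y,z)\in\R^p\times\R:\ -s-\beta<z<s+\alpha,\ \ \ell_k(y)>a_kz\ \ \forall k\in J\}.
\]
To handle the equality case, take any smooth compactly supported $\chi\colon\R^p\to\R$, and put
\[
f_\tau(y):=\varphi(y-\mu_i)\exp\big(\tau\chi(y)-K\tau^2\big).
\]
Choose $\epsilon>0$ such that $\nabla^2U(y-\mu_i)\succeq2\epsilon I$ on the support of $\chi$.
Then choose $\tau_0,K>0$ such that $\tau_0\|\nabla^2\chi\|\leq\epsilon$ and $\|\nabla\chi\|^2\leq2K\epsilon$ everywhere.
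For $|\tau|<\tau_0$, the Hessian of $-\log f_\tau(y)$ in $(y,\tau)$ is
\[
\begin{bmatrix}\nabla^2U(y-\mu_i)-\tau\nabla^2\chi(y)&-\nabla\chi(y)\\-\nabla\chi(y)^\top&2K\end{bmatrix}\succeq0.
\]
The constraints defining $Q(\alpha,\beta)$ are linear in $(y,z,\alpha,\beta)$, so by Pr\'ekopa's theorem,
\[
F(\alpha,\beta,\tau):=\int_{Q(\alpha,\beta)}f_\tau(y)\,dy\,dz
\]
is log-concave near the origin.
It is finite since $z$ ranges over an interval of length at most $|2s+\alpha+\beta|$.
It is positive near the origin since $Q(0,0)$ contains $(\mu_i,z)$ for $z$ slightly less than $\delta$.

Next, we differentiate $F$.
Integrating in $z$ first gives
\begin{align*}
F_\alpha&=\int f_\tau(y)\,\mathbf{1}\{2s+\alpha+\beta>0,\ \ell_k(y)>a_k(s+\alpha)\ \ \forall k\in J\}\,dy,\\
F_\beta&=\int f_\tau(y)\,\mathbf{1}\{2s+\alpha+\beta>0,\ \ell_k(y)>-a_k(s+\beta)\ \ \forall k\in J\}\,dy.
\end{align*}
At the origin, the domains of integration are $V_i$ and $\rho V_j$.
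Thus \eqref{eq.move} applies, and $F$ is $C^2$ near the origin.
Using $\varphi(\rho y-\mu_i)=\varphi(y-\mu_j)$, we find at the origin that $F_\alpha=P_i$, $F_\beta=P_j$, and
\[
F_{\alpha\beta}=\delta q_{ij},
\qquad
F_{\alpha\alpha}=\delta q_{ij}-\sum_{k\in J}a_kq_{ik},
\qquad
F_{\beta\beta}=\delta q_{ij}+\sum_{k\in J}a_kq_{jk}.
\]
Since $M$ is critical, $e^\top MS=0$.
The $i$th and $j$th entries of this identity read
\[
\delta S_{ii}-\delta q_{ij}+\sum_{k\in J}a_kq_{ik}=0,
\qquad
-\delta S_{jj}+\delta q_{ij}+\sum_{k\in J}a_kq_{jk}=0,
\]
and therefore
\[
\begin{bmatrix}F_{\alpha\alpha}&F_{\alpha\beta}\\F_{\alpha\beta}&F_{\beta\beta}\end{bmatrix}
=\delta\begin{bmatrix}S_{ii}&S_{ij}\\S_{ij}&S_{jj}\end{bmatrix}.
\]
Log-concavity says that $E:=\nabla^2F-\nabla F\nabla F^\top/F$ is negative semidefinite at the origin.
The vector $\zeta:=(P_j,-P_i,0)$ is orthogonal to $\nabla F$, so $\zeta^\top E\zeta$ is $\delta$ times the left-hand side of \eqref{eq.pair}.
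This proves the inequality in \eqref{eq.pair}.
If equality holds, then $E\zeta=0$, and the last entry of this identity is
\[
0=P_jF_{\alpha\tau}-P_iF_{\beta\tau}
=\int\big(P_j\mathbf{1}_{V_i}(y)-P_i\mathbf{1}_{\rho V_j}(y)\big)\,\chi(y)\,\varphi(y-\mu_i)\,dy.
\]
As $\chi$ was arbitrary, the open convex sets $V_i$ and $\rho V_j$ agree almost everywhere, and hence coincide.
This establishes \eqref{eq.pair}.

Now write $P:=(P_1,\ldots,P_C)^\top$.
Summing \eqref{eq.pair} over $i<j$ gives $\|P\|^2\tr S-P^\top SP\leq0$, and so
\[
\tr S\leq\frac{P^\top SP}{\|P\|^2}\leq\lambda_{\max}(S).
\]
Assuming both are equalities, we will show that $M$ is a simplex ETF.
The first forces equality in \eqref{eq.pair} for every pair, which means $S=\frac12(Px^\top+xP^\top)$ with $x_c:=S_{cc}/P_c$.
The second makes $P$ an eigenvector of $S$, so $x$ is a multiple of $P$.
Thus $S=\kappa PP^\top$, where $\kappa>0$ because some $q_{ck}$ is positive.
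It follows that \textit{every} wall $V_{ck}$ is nonempty.

Return to a fixed pair $i\neq j$, and suppose $a_k\neq0$ for some $k\in J$.
The wall $V_{ik}$ is a facet of
\[
V_i=\rho V_j=\{y:\ip{y}{\mu_i-\rho\mu_l}>0\ \ \forall l\neq j\},
\]
so $\mu_i-\mu_k$ is parallel to $\mu_i-\rho\mu_l$ for some $l\neq j$.
A line meets the sphere in at most two points, so $\mu_k=\rho\mu_l$.
Then $l\in J\setminus\{k\}$ and $\mu_k-\mu_l=2a_ke$.
After possibly exchanging $k$ and $l$, we may assume $a_k>0$.
Any $y\in V_{il}$ satisfies both $\ip{y}{\mu_i-\mu_j}>0$ and $\ip{y}{\mu_l-\mu_k}>0$, that is, both $s>0$ and $s<0$.
Hence $V_{il}$ is empty, a contradiction.
We conclude that $\|\mu_k-\mu_i\|=\|\mu_k-\mu_j\|$ for all distinct $i,j,k$, so the means are equidistant.
By symmetry the $P_c$ are equal, and then $MS=0$ gives $M1_C=0$.
So $M$ is a simplex ETF, contrary to hypothesis.

This proves $\tr S<\lambda_{\max}(S)$.
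The other $C-1$ eigenvalues therefore have negative sum, while $1_C^\top S1_C=\sum_{c\neq k}q_{ck}(1-\ip{\mu_c}{\mu_k})>0$.
Thus $S$ has eigenvalues of both signs, and $MS=0$ gives $\rank M\leq C-2$.
\end{proof}

We can now describe the landscape.
Note that part (a) of the next result requires no second-order information.

\begin{theorem}\
\label{thm.landscape}
\begin{itemize}
\item[(a)]
Every stationary point of $R$ with a nondegenerate classifier exhibits strong neural collapse.
\item[(b)]
At every critical $M\in\mathcal{M}$ that is not a simplex ETF, the Riemannian Hessian of $r$ has a negative eigenvalue.
\item[(c)]
The local minimizers of $r$ over $B^C$ are exactly the simplex ETFs, and all of them are global.
The points that exhibit strong neural collapse are global minimizers of $R$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with (a).
Each $h_{cn}$ satisfies the first-order condition for maximizing the concave function $\log\pi_c$ over $B$.
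It therefore equals the maximizer $\mu_c$ of Lemma~\ref{lem.separate}(a), which gives (SNC2).
Stationarity in $W$ forces equality in Lemma~\ref{lem.separate}(b), and we let $\theta$ be the resulting scalar.

If $\theta=0$, then all $\mu_c$ equal a single vector $\mu$, and each $\nabla\pi_c(\mu)$ is a positive multiple of $\mu$.
This is impossible since $\sum_c\pi_c\equiv1$.
So $\theta\neq0$ and $b\in\operatorname{span}\{1_C\}$.
Taking the inner product of \eqref{eq.best} with $\mu_c$ gives
\[
1=\frac1\theta\sum_{k\neq c}\gamma_{ck}\big(1-\ip{\mu_c}{\mu_k}\big),
\]
so $\theta>0$, and (SNC3) holds with $a=1/\theta$.
In particular, the $\mu_c$ are affinely independent and $D_c=V_c$.
By Lemma~\ref{lem.gradient}(a), $-\nabla_{\mu_c}r=\nabla\pi_c(\mu_c)$, which is parallel to $\mu_c$.
Thus $M$ is critical with $\rank M\geq C-1$, and Theorem~\ref{thm.trace} gives (SNC1).

For (b), Theorem~\ref{thm.trace} provides $\eta\in\R^C$ with $\eta^\top S\eta<0$.
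Since $\rank M\leq C-2<p$, there is also a unit vector $\nu$ orthogonal to every $\mu_c$.
Consider the geodesic $\mu_c(t):=\cos(t\eta_c)\mu_c+\sin(t\eta_c)\nu$.
By \eqref{eq.distance} and the continuity of $q_{ck}$,
\[
\frac{d}{dt}r(M(t))
=t\sum_{c<k}q_{ck}\Big(2\eta_c\eta_k-(\eta_c^2+\eta_k^2)\ip{\mu_c}{\mu_k}\Big)+o(t)
=t\,\eta^\top S\eta+o(t),
\]
so the second derivative at $t=0$ is negative.

For (c), let $M$ be a local minimizer over $B^C$.
Its columns are distinct.
Indeed, moving a repeated column to an unoccupied point of $B$ does not decrease $\max_c\varphi(y-\mu_c)$ anywhere, and increases it near the new point.

Next, suppose $\|\mu_c\|<1$ for some $c$.
If the columns are affinely independent, then $\nabla_{\mu_c}r\neq0$ by Lemma~\ref{lem.gradient}(a), contradicting minimality.
Otherwise, their affine hull has dimension at most $C-2<p$.
Moving $\mu_c$ orthogonally to this hull increases its distance to every other column, which decreases $r$ by \eqref{eq.distance}.
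This is again a contradiction.

Hence $M\in\mathcal{M}$ is critical, and by (b) it is a simplex ETF.
Conversely, a global minimizer exists by compactness, and $r$ takes the same value at all simplex ETFs by rotation invariance.
The last claim follows from \eqref{eq.bayes}, which holds with equality under strong neural collapse.
\end{proof}

The global optimality in (c) is the part that was known~\cite{Mul1,Su,Caps}.
Some hypothesis on the classifier is needed in (a), since for $C\geq4$, a regular $C$-gon with its nearest-mean classifier is stationary and does not satisfy (NC2).

We turn to the gradient flow of $r$ on $\mathcal{M}$, which by Lemma~\ref{lem.gradient}(b) is
\begin{equation}
\label{eq.flow}
M'(t)=-M(t)S(M(t)).
\end{equation}
This describes collapsed features that are trained while the classifier is kept optimal, in the spirit of the central path of~\cite{HPD}.
A strict saddle property typically yields convergence outside an unspecified null set of initializations.
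The trace inequality gives more.
Near any critical point other than a simplex ETF, it forces the $(C-1)$-dimensional volumes spanned by the means to grow.

\begin{theorem}
\label{thm.flow}
Suppose $M_0\in\mathcal{M}$ satisfies one of the following:
\begin{itemize}
\item[(i)] $\rank M_0=C$, or
\item[(ii)] $\rank M_0=C-1$ and the origin lies in the convex hull of the columns of $M_0$.
\end{itemize}
Then the solution of \eqref{eq.flow} with $M(0)=M_0$ exists for all $t\geq0$, and
\[
\lim_{t\to\infty}M(t)^\top M(t)=\frac{C}{C-1}\Big(I_C-\frac1C1_C1_C^\top\Big).
\]
\end{theorem}

\begin{proof}
We first show that the means stay apart.
We may write $-\nabla\varphi(x)=\psi(x)x$, where $\psi$ is positive, continuous and integrable; indeed, $\psi(x)/\varphi(x)$ is an eigenvalue of $\nabla^2U(x)$.
By Lemma~\ref{lem.gradient},
\[
\mu_c'=g_c-\ip{g_c}{\mu_c}\mu_c,
\qquad
g_c:=\int_{V_c}(y-\mu_c)\,\psi(y-\mu_c)\,dy.
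\]
In particular, $\|\mu_c'\|\leq\|g_c\|\leq\int\|\nabla\varphi\|$.
Fix $k\neq c$, and put $d:=\|\mu_c-\mu_k\|$ and $e:=(\mu_c-\mu_k)/d$.
Then $\ip{\mu_c}{e}=d/2$ and $\ip{y}{e}>0$ on $V_c$, so
\begin{equation}
\label{eq.repel}
\ip{\mu_c'}{e}\geq\int_{V_c}|\ip{y}{e}|\,\psi(y-\mu_c)\,dy-Ld,
\qquad
L:=\frac12\int\big(\psi+\|\nabla\varphi\|\big).
\end{equation}
Adding the same bound with $c$ and $k$ exchanged gives $d'\geq-2Ld$.
So no two means collide in finite time, and the solution exists for all $t\geq0$.

Let $d_{\min}(M)$ denote the least distance between two columns of $M$.
We claim there is $\epsilon>0$ such that every $M\in\mathcal{M}$ with $d_{\min}(M)<\epsilon$ has $\|MS(M)\|_F\geq\epsilon$.
If not, there is a convergent sequence in $\mathcal{M}$ along which $MS(M)\to0$ and two columns have the same limit $\mu$.
Let $I$ index all the columns that tend to $\mu$.
If $B_0$ is a small enough ball about $\mu$, then eventually the cells $\{V_c\}_{c\in I}$ cover $B_0$ up to a null set.
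Along a subsequence, a fixed $c\in I$ therefore has $\operatorname{vol}(V_c\cap B_0)\geq\operatorname{vol}(B_0)/C$.
Apply \eqref{eq.repel} with any other $k\in I$.
There is $\omega>0$, independent of $e$, such that at least half of the volume of $V_c\cap B_0$ lies outside the slab $\{|\ip{y}{e}|\leq\omega\}$.
So the integral in \eqref{eq.repel} is bounded away from zero while $d\to0$.
This contradicts $MS(M)\to0$ and proves the claim.

Since $\int_0^\infty\|M'\|_F^2\,dt\leq r(M_0)$, the set of times with $d_{\min}(M(t))<\epsilon$ has finite measure.
As $M'$ is bounded, it follows that $d_{\min}(M(t))\geq\epsilon/2$ for all large $t$.
The trajectory thus stays in a compact subset of $\mathcal{M}$.
Consequently, $M'$ is uniformly continuous and square integrable, so $M'(t)\to0$.
The set $\Omega$ of limit points of the trajectory then consists of critical points, and $r$ is constant on $\Omega$.
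By Theorem~\ref{thm.landscape}(c), if one point of $\Omega$ is a simplex ETF, then they all are, and we are done.
So assume that $\Omega$ contains no simplex ETF.

Under either (i) or (ii), there is $A\in\R^{(C-1)\times p}$ such that the kernel of $AM_0$ is spanned by a nonzero vector with nonnegative entries.
(In case (i), $AM_0$ can be prescribed arbitrarily.
In case (ii), take $A$ to be injective on the column space of $M_0$.)
Define the vector of signed minors $u(t)\in\R^C$ by
\[
\ip{u(t)}{x}=\det\begin{bmatrix}AM(t)\\x^\top\end{bmatrix}\qquad\forall x\in\R^C.
\]
Then $u(t)$ is bounded because $M(t)$ is bounded.
Also, $u(0)$ spans $\ker(AM_0)$, so after possibly negating a row of $A$, it is nonzero and entrywise nonnegative.
Multiply the displayed matrix on the right by $I-sS$ and differentiate its determinant at $s=0$.
By \eqref{eq.flow}, this gives $\ip{u'}{x}-\ip{u}{Sx}=-(\tr S)\ip{u}{x}$, that is,
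\begin{equation}
\label{eq.minors}
u'(t)=\Gamma(M(t))\,u(t),
\qquad
\Gamma(M):=S(M)-\big(\tr S(M)\big)I_C.
\end{equation}
The off-diagonal entries of $\Gamma$ are the nonnegative numbers $q_{ck}$, so $u(t)$ remains nonzero and entrywise nonnegative.

For each $M_\star\in\Omega$, the symmetric matrix $\Gamma(M_\star)$ is irreducible, and its largest eigenvalue is positive by Theorem~\ref{thm.trace}.
By the Perron--Frobenius theorem, this eigenvalue is simple with a positive eigenvector.
Hence every entry of $e^{T\Gamma(M_\star)}$ tends to infinity with $T$.

Let $\Phi(t+T,t)$ denote the solution operator of \eqref{eq.minors} from time $t$ to time $t+T$.
We claim that for every large $t$, there is $T\geq1$ such that all entries of $\Phi(t+T,t)$ exceed $2$.
Otherwise, take exceptional times $t_m\to\infty$ with $M(t_m)\to M_\star\in\Omega$.
Since $M'\to0$, we have $M(t_m+s)\to M_\star$ uniformly for bounded $s$.
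Then $\Phi(t_m+T,t_m)\to e^{T\Gamma(M_\star)}$ for each fixed $T$, which is a contradiction once $T$ is large.

By the claim, $1_C^\top u(t)$ at least doubles over each of infinitely many consecutive time intervals.
This contradicts the boundedness of $u(t)$.
\end{proof}

When $p\geq C$, condition (i) holds almost surely for independent uniformly random means.
Some rank condition is necessary, because \eqref{eq.flow} preserves the rank of $M$.
Condition (ii) may look special, but it holds automatically once the features have been fit to a nondegenerate classifier.
This lets us return to the full model, with arbitrary initial features.

\begin{corollary}
\label{cor.path}
Start from any $(H,W,b)$ with a nondegenerate classifier, and let $M_0$ have the columns $\mu_c$ given by Lemma~\ref{lem.separate}(a).
Move $H$ linearly to $M_0\otimes1_N^\top$, then move $(W,b)$ linearly to $(M_0^\top,0)$, and then follow $(M(t)\otimes1_N^\top,M(t)^\top,0)$, where $M(\cdot)$ solves \eqref{eq.flow} with $M(0)=M_0$.
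Along this path, $R$ is continuous and nonincreasing, and every limit point as $t\to\infty$ exhibits strong neural collapse.
\end{corollary}

\begin{proof}
In the first stage, $R$ is nonincreasing because each $h_{cn}$ moves straight toward the maximizer of the log-concave function $\pi_c$ over $B$.

For the second stage, \eqref{eq.best} says that $M_0^\top=\Lambda W$, where $(\Lambda x)_c:=\sum_{k\neq c}\gamma_{ck}(x_c-x_k)$.
If $x\in\R^C$ is not constant, then $\Lambda x$ is positive where $x$ is largest and negative where $x$ is smallest.
Hence $(1-\tau)I+\tau\Lambda$ acts invertibly on $\R^C/\operatorname{span}\{1_C\}$ for every $\tau\in[0,1]$, and so every classifier on the segment is nondegenerate.
For $\tau<1$, this classifier is a positive multiple of $(W+sM_0^\top,b)$ with $s=\tau/(1-\tau)$.
Thus $R$ is continuous along the segment, and it is nonincreasing by Lemma~\ref{lem.separate}(b).

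Taking $\tau=1$ shows that the columns of $M_0$ are affinely independent.
No vector $M_0^\top y=\Lambda Wy$ is entrywise positive, so the origin lies in their convex hull.
Thus $M_0$ satisfies (ii), and Theorem~\ref{thm.flow} handles the third stage.
\end{proof}

\section{Discussion}

We showed that with unconstrained features, neural collapse emerges from locally minimizing the probability of error itself, at every noise level.
Several questions remain.
Our dynamical results either optimize the features and the classifier in turn or keep the classifier optimal.
For simultaneous gradient flow in $(H,W,b)$, Theorem~\ref{thm.landscape}(a) identifies every nondegenerate stationary point, but we have not shown that the classifier stays nondegenerate.
For which initializations does it?
Log-concavity is used in an essential way in the proof of Theorem~\ref{thm.trace}.
Can spurious local minima appear for noise whose density is only radially decreasing?
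When $C>p+1$, there is no room for a regular simplex, yet Theorem~\ref{thm.trace} holds with the same proof, and the argument for Theorem~\ref{thm.landscape}(b) shows that every local minimizer of $r$ on $\mathcal{M}$ spans $\R^p$.
What else does the trace inequality say about the geometry of these minimizers?
Finally, Theorem~\ref{thm.flow} provides no rate.
Is the time to collapse from a random initialization polynomial in $C$?

\end{document}
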